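\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Pp}{\mathcal P}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Ironing Without Quasi-Concavity for Tame Virtual Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I extend the truncation approach to screening problems whose virtual values are not quasi-concave. If the virtual value is bounded, upper semicontinuous in the allocation, and tame (definable in an o-minimal structure), an optimal rule is obtained by truncating finitely many branches of local maximizers, taken in a fixed order. For semi-algebraic virtual values the number of pieces is polynomially bounded. The result holds under a weaker, ordinal assumption. In the quasi-concave case that assumption is equivalent to Tokarski's requirement of a piecewise monotone relaxed solution, so his theorem is a special case.
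\end{abstract}

\section{Introduction}

This note studies single-agent screening when the virtual value may have several peaks. With quasi-linear payoffs and single-crossing, the planner maximizes an integral of virtual values over non-decreasing allocation rules. A binding monotonicity constraint can be treated by ironing \citep{myerson,toikka}, by optimal control \citep{gl,hellwig}, or by inverting the allocation rule \citep{ns}. \citet{augias} extends ironing to a class of non-concave problems, but his condition still implies quasi-concavity. \citet{tokarski} assumes quasi-concavity and a piecewise monotone solution to the relaxed problem, in which monotonicity is ignored. He shows that truncating this solution at finitely many levels yields an optimum whenever one exists. Fixed costs, scale economies and information rents can all make quasi-concavity fail.

I show that a finite truncation remains optimal without quasi-concavity, once global maximizers are replaced by local ones. Theorem \ref{th:1} covers every bounded virtual value that is upper semicontinuous in the allocation and \emph{tame}. Tame functions include piecewise polynomials, real-analytic functions on a compact rectangle, and finite formulas in powers, exponentials and logarithms. Kinks, discontinuities and discrete allocations are allowed. The theorem provides a finite list of branches of local maximizers such that every allocation rule is weakly improved, type by type, by a truncation of that list. For semi-algebraic virtual values, the length of the list is polynomial in the number and degree of the defining polynomials. Only an ordinal form of tameness is needed, and for quasi-concave virtual values it is equivalent to Tokarski's assumption. Some such condition is necessary: I give a smooth example with a decreasing relaxed solution in which no finite truncation is optimal.

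The difficulty is that an optimal rule may now jump across the valley between two peaks. It could then alternate between jumping and pooling indefinitely. I rule this out by constructing finitely many non-increasing curves such that every jump must meet one of them. A non-decreasing rule passes each such curve only once. The closest result I know is that of \citet{sussmann}, who reduces real-analytic time-optimal control problems in the plane to trajectories with finitely many bang and singular arcs. A screening problem with an analytic virtual value on an interval can be put in that form, so finiteness in that case should be credited to him. The argument here needs neither analyticity nor continuity, and one list works for all non-negative measurable weights on types.

Two further results concern quasi-concave, upper semicontinuous virtual values. With an interval of allocations, Theorem \ref{th:2} identifies the relaxed solutions for which some optimum always either pools or follows the relaxed solution. They are the Riemann integrable ones, up to null sets. When the relaxed solution is piecewise monotone, Theorem \ref{th:3} finds the optimal truncation without the concavity that Tokarski's algorithm requires.

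\section{Problem}

Types are $\theta\in[0,1]$, and allocations lie in a compact set $\X\subset\mathbb R$ with minimum $l$ and maximum $h>l$. An \emph{allocation rule} is a non-decreasing map $x:[0,1]\to\X$. The planner maximizes
\[
F[x]=\int_0^1 J(x(\theta),\theta)\,d\theta .
\]
Throughout, the virtual value $J$ is bounded and the integrand is measurable for every allocation rule. A \emph{relaxed solution} is a function $x_R$ such that $x_R(\theta)$ maximizes $J(\cdot,\theta)$ for each $\theta$. A function is \emph{piecewise monotone} if it is monotone on each of finitely many intervals, possibly degenerate, that partition $[0,1]$.

If every $J(\cdot,\theta)$ is upper semicontinuous, the planner's problem has a solution. Indeed, allocation rules are sequentially compact under pointwise convergence by Helly's theorem, and $F$ is upper semicontinuous along such sequences by Fatou's lemma.

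Fix an o-minimal structure on the real field. This is a collection of subsets of the spaces $\mathbb R^n$ that contains the semi-algebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. I call its members \emph{tame}, and a function tame if its graph is. Anything defined from tame objects by a first-order formula is tame. One such structure contains the exponential function and all real-analytic functions restricted to compact boxes \citep{dmm}.

Given $K:[l,h]\times[0,1]\to\mathbb R$, say that $y$ \emph{dominates} $x$ at $t$, written $y\succeq_t x$, if $y$ maximizes $K(\cdot,t)$ on the closed interval with endpoints $x$ and $y$. This is the comparison behind the interval dominance order of \citet{qs}. It is reflexive. It is also transitive, because the interval between $x$ and $z$ is covered by those between $x$ and $y$ and between $y$ and $z$. Let $\fl y$ denote the largest element of $\X$ not exceeding $y$.

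\begin{assumption}\label{ass:1}
There are a bounded tame function $K:[l,h]\times[0,1]\to\mathbb R$, upper semicontinuous in its first argument, and a non-decreasing $\sigma:[0,1]\to[0,1]$ such that, for all $\theta\in[0,1]$, $x\in\X$ and $y\in[l,h]$,
\[
y\succeq_{\sigma(\theta)}x\quad\Longrightarrow\quad J(\fl y,\theta)\ge J(x,\theta).
\]
\end{assumption}

I call $(K,\sigma)$ a \emph{template} for $J$. None of $J$, $\X$ and $\sigma$ has to be tame. The two leading cases are as follows.

\begin{proposition}\label{prop:1}
\begin{enumerate}
\item[(a)] Let $J(x,\theta)=w(\theta)U(x,\phi(\theta))$, where $w\ge0$ is bounded and measurable, $\phi:[0,1]\to[0,1]$ is piecewise monotone, and $U:\X\times[0,1]\to\mathbb R$ is bounded, tame and upper semicontinuous in $x$. Then Assumption \ref{ass:1} holds with a template that does not depend on $w$.
\item[(b)] If every $J(\cdot,\theta)$ is quasi-concave, Assumption \ref{ass:1} holds if and only if there is a piecewise monotone relaxed solution.
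\end{enumerate}
\end{proposition}

\begin{proof}
A function with $p$ monotone pieces and values in a compact interval can be written as $\rho\circ\sigma$, with $\rho$ continuous and piecewise linear and $\sigma:[0,1]\to(0,1)$ non-decreasing. To do so, let $\rho$ be a zigzag that sweeps the interval up and down $p+2$ times. Map the $n$th piece into the rising or the falling leg of tooth $n+1$, according to its direction, so that the values match.

For (a), write $\phi=\rho\circ\sigma$; if $\phi$ is the identity, simply let $\rho$ and $\sigma$ be the identity. Set $K(x,t)=U(x,\rho(t))$ for $x\in\X$ and $K=\inf U-1$ elsewhere. This function is tame, and it is upper semicontinuous in $x$ because $\X$ is closed. A point that dominates $x\in\X$ lies in $\X$ and gives a weakly higher value of $U$.

For (b), write $x_R=\rho\circ\sigma$ and set $K(x,t)=-|x-\rho(t)|$. If $y\succeq_{\sigma(\theta)}x$, then $y$, and hence $\fl y$, lies between $x$ and $x_R(\theta)$. Quasi-concavity gives $J(\fl y,\theta)\ge J(x,\theta)$. Conversely, given a template, the largest maximizer $\rho(t)$ of $K(\cdot,t)$ is a tame function of $t$. It is therefore piecewise monotone \citep[Chapter 3]{vdd}. It dominates every allocation, so $\fl{\rho\circ\sigma}$ is a piecewise monotone relaxed solution.
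\end{proof}

\section{Structure of the solution}

The following objects take over the role of the increasing parts of the relaxed solution.

\begin{definition}
Let $\gamma$ be tame, continuous and strictly increasing on an open subinterval of $[0,1]$, with $\gamma(t)$ a weak local maximizer of $K(\cdot,t)$ throughout. Extend $\gamma$ by $l$ to the left and by $h$ to the right. I call $r=\fl{\gamma\circ\sigma}$ a \textbf{ridge}.
\end{definition}

Whenever $\sigma(\theta)$ lies in that subinterval and $\gamma(\sigma(\theta))\in\X$, Assumption \ref{ass:1} makes $r(\theta)$ a local maximizer of $J(\cdot,\theta)$.

Consider a list $r_1,\dots,r_N$ in which each entry is a ridge or the constant $l$. Given cutoffs $0=\tau_1\le\dots\le\tau_{N+1}=1$ and levels $v_1\le\dots\le v_N$ in $\X$, define the allocation rule
\begin{equation}\label{eq:trunc}
x^*_{\tau,v}(\theta)=\min\bigl\{v_{n+1},\max\{v_n,r_n(\theta)\}\bigr\}\qquad\text{for }\theta\in[\tau_n,\tau_{n+1}),
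\end{equation}
with $v_{N+1}=x^*_{\tau,v}(1)=h$. An entry $r_n\equiv l$ produces a pool at level $v_n$.

\begin{theorem}\label{th:1}
Under Assumption \ref{ass:1}, there is a finite list $r_1,\dots,r_N$ as above, depending only on the template and on $\X$, with the following property. For every allocation rule $x$ there are $\tau$ and $v$ such that
\[
J(x^*_{\tau,v}(\theta),\theta)\ge J(x(\theta),\theta)\qquad\text{for all }\theta\notin\{\tau_1,\dots,\tau_{N+1}\}.
\]
Hence the planner's problem has the same value as
\begin{equation}\label{eq:I}
\sup_{\tau,\ v\in\X^N}F[x^*_{\tau,v}]\quad\text{subject to}\quad 0=\tau_1\le\dots\le\tau_{N+1}=1,\quad v_1\le\dots\le v_N,\tag{I}
\end{equation}
and the supremum in \eqref{eq:I} is attained whenever the planner's problem has a solution.

The number $N$ depends only on $K$, and it can be kept bounded as $K$ ranges over a tame family. If the graph of $K$ is a Boolean combination of at most $d\ge2$ polynomial inequalities of degree at most $d$, one can take $N\le d^{\,c_0}$ for an absolute constant $c_0$.
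\end{theorem}

The planner thus chooses only where to join and leave each ridge and at which levels to pool. The order in which ridges are used is known in advance. In the setting of Proposition \ref{prop:1}(a), the same list serves for every weight $w$.

\paragraph{Proof of Theorem \ref{th:1}.}
I work with $K$ and return to $J$ at the end. Until then, a \emph{rule} is a non-decreasing map $y:[0,1]\to[l,h]$. A rule $z$ is an \emph{improvement} on $y$ if $z(t)\succeq_t y(t)$ for every $t$ and at least one of the following holds:
\begin{itemize}
\item $K(z(t),t)>K(y(t),t)$ on a non-degenerate interval;
\item $z\ge y$ everywhere, with strict inequality on a non-degenerate interval.
\end{itemize}
The second option breaks ties upward. A rule with no improvement is \emph{settled}. Four lemmas show that settled rules suffice and describe their shape.

\begin{lemma}\label{lem:settled}
For every rule $x$ there is a settled rule $y$ with $y(t)\succeq_t x(t)$ for all $t$.
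\end{lemma}

\begin{proof}
The set of rules that dominate $x$ at every $t$ contains $x$, and it is closed under pointwise limits. To see the latter, fix $t$ and suppose $y_j(t)\succeq_t x(t)$ and $y_j(t)\to y(t)$. Any $z\ne y(t)$ between $x(t)$ and $y(t)$ lies between $x(t)$ and $y_j(t)$ for large $j$. So $K(z,t)\le\limsup_j K(y_j(t),t)\le K(y(t),t)$.

By Helly's theorem and Fatou's lemma, the maximizers of $\int K(y(t),t)\,dt$ over this set form a non-empty, sequentially compact set. Choose one that maximizes $\int y(t)\,dt$. By transitivity, an improvement on it would also dominate $x$, contradicting this choice.
\end{proof}

All improvements below use one of two moves, with $g$ non-decreasing. \emph{Raising $y$ to $g$ on $(s,t]$} replaces $y$ there by $\max\{y,g\}$, which preserves monotonicity if $g(t)\le y(t^+)$. \emph{Lowering $y$ to $g$ on $[s,t)$} replaces it by $\min\{y,g\}$, which preserves monotonicity if $g(s)\ge y(s^-)$.

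A \emph{decomposition} of $[l,h]\times[0,1]$ starts from finitely many \emph{critical points} in $[0,1]$, including $0$ and $1$. The open intervals between them are its \emph{columns}. Over each column it specifies finitely many tame $C^1$ \emph{curves} $l=\gamma_0<\dots<\gamma_q=h$, each either strictly increasing or non-increasing. I call the non-increasing ones \emph{barriers}. The \emph{cells} are the graphs of the curves and the open \emph{bands} between consecutive curves. A decomposition \emph{respects} a set if each cell lies inside it or is disjoint from it. It \emph{refines} another if it keeps the other's critical points and respects its cells. I use the $C^1$ cell decomposition theorem in the following form \citep[Chapters 3 and 7]{vdd}.

\begin{fact}
Given finitely many tame subsets of the rectangle, tame functions on it, and prescribed critical points, some decomposition respects the sets and makes the functions $C^1$ on every cell. If the data vary in a tame family, the number of cells can be kept bounded, and the cells also vary in tame families.
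\end{fact}

Apply this to $K$ and to the set where $K_x$ exists and is negative, and call the result $\Pp_1$. Each band of $\Pp_1$ is either \emph{uphill} ($K_x\ge0$ throughout) or \emph{downhill} ($K_x<0$ throughout). Bands of refinements inherit these labels. From now on $\gamma_k$ denotes a curve of $\Pp_1$ in the column under discussion, and $u_k(t)=K(\gamma_k(t),t)$ is the continuous value along it. Two properties hold within each column.
\begin{itemize}
\item[(M)] \emph{The maximum of $K(\cdot,t)$ on $[a,b]$ is attained at $a$, at $b$, or at some $\gamma_k(t)\in[a,b]$.} Indeed, by upper semicontinuity no point of an uphill band beats its upper edge, and no point of a downhill band beats its lower edge.
\item[(U)] \emph{$K$ is jointly upper semicontinuous at $(x,t)$ if $l<x<h$.} This is clear in a band. If $x=\gamma_k(t)$ and $\delta$ is small, (M) gives $K(x',s)\le\max\{K(x-\delta,s),u_k(s),K(x+\delta,s)\}$ for $(x',s)$ near $(x,t)$. Let $s\to t$ and then $\delta\to0$.
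\end{itemize}

\begin{lemma}\label{lem:band}
Let $y$ be settled, let $t$ lie in a column of $\Pp_1$, and write $a=y(t^-)$ and $b=y(t^+)$.
\begin{enumerate}
\item[(i)] If $(a,t)$ is in a band of $\Pp_1$, then $y=a$ just before $t$. If also $a<b$, the band is downhill.
\item[(ii)] If $(b,t)$ is in a band of $\Pp_1$, then $y=b$ just after $t$. If also $a<b$, the band is uphill.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s$ close to $t$ and $\delta>0$ small, so that all changes stay inside the band.

For (i), let $s<t$. In a downhill band, lowering $y$ to the constant $y(s)$ on $[s,t)$ is an improvement unless $y(s)=a$. In an uphill band, raising $y$ to $\min\{a+\delta,b\}$ on $(s,t]$ is an improvement unless $a=b$ and $y=a$ on $(s,t)$.

For (ii), let $s>t$. In an uphill band, raising $y$ to the constant $y(s)$ on $(t,s]$ is an improvement unless $y(s)=b$. In a downhill band, lowering $y$ to $\max\{a,b-\delta\}$ on $[t,s)$ is an improvement unless $a=b$ and $y=b$ on $(t,s)$.
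\end{proof}

I next construct the barriers that jumps must meet. In a column of $\Pp_1$, take a downhill band $B$ and an uphill band $B'$ above it, not necessarily adjacent. For $(x,t)\in B'$, let $f(x,t)$ be the allocation in $B$ with the same value, if there is one:
\[
(f(x,t),t)\in B,\qquad K(f(x,t),t)=K(x,t).
\]
It is unique because $K_x<0$ on $B$. By the implicit function theorem, $f$ is $C^1$ on an open domain, with
\[
f_x=\frac{K_x(x,t)}{K_x(f,t)}\le0,\qquad f_t=\frac{K_t(x,t)-K_t(f,t)}{K_x(f,t)}.
\]
Let $D(B,B')$ be the tame subset of this domain on which $f_t\le0$. Choose a refinement $\Pp_2$ of $\Pp_1$ that respects every $D(B,B')$ and on each of whose cells every difference $K(x,t)-u_k(t)$ has constant sign (positive, zero or negative).

Let $C\subset D(B,B')$ be a cell of $\Pp_2$ whose lower edge $\beta$ is strictly increasing. If $C$ is a curve, its lower edge is the curve itself. On the column of $C$, define the tame function
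\begin{equation}\label{eq:lambda}
\lambda(t)=\sup\{f(x,t):(x,t)\in C\}.
\end{equation}
This function is non-increasing. To see why, take $s<t$ and $(x,t)\in C$. For small $\epsilon>0$, or for $\epsilon=0$ if $C$ is a curve, the path that follows $\beta+\epsilon$ from $s$ to $t$ and then rises vertically to $x$ stays in $C$. Both coordinates are non-decreasing along it, and $f_x,f_t\le0$ on $C$. Hence $f(x,t)\le f(\beta(s)+\epsilon,s)\le\lambda(s)$.

Finally, let $\Pp_3$ refine $\Pp_2$ and respect the graphs of the finitely many functions \eqref{eq:lambda}. These functions and the barriers of $\Pp_2$ all restrict to barriers of $\Pp_3$.

\begin{lemma}\label{lem:jump}
Let $y$ be settled and let $t$ lie in a column of $\Pp_3$. If $a=y(t^-)<y(t^+)=b$, then the segment $[a,b]\times\{t\}$ meets a barrier of $\Pp_3$.
\end{lemma}

\begin{proof}
Suppose it does not. Then $l<a<b<h$. Call a cell of $\Pp_2$ \emph{crossed} if it meets the segment. Every crossed curve is strictly increasing. Let $M$ be the maximum of $K(\cdot,t)$ on $[a,b]$.

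\medskip\noindent\emph{Case 1: $M=u_k(t)$ for some $k$.}
Signs are constant on cells, so $K\le u_k$ on every crossed cell. Let $c$ be the largest maximizer in $[a,b]$. Let $g$ be the curve of $\Pp_2$ through $(c,t)$ if there is one, and the constant $c$ otherwise. Near $t$, the function $g$ is continuous and non-decreasing, and it stays in the cell of $(c,t)$. Thus $K(g(s),s)=u_k(s)$ for $s$ near $t$.

Suppose first that $c=a$. Then $K<u_k$ on every cell meeting $(a,b]\times\{t\}$. If $(b,t)$ is on a curve, upper semicontinuity gives the same inequality on the band just above it. So $K(\cdot,s)<u_k(s)$ on $(g(s),y(s)]$ for $s\ge t$ near $t$. Lowering $y$ to $g$ on a short interval $[t,t+\epsilon)$ is therefore an improvement, a contradiction.

Now suppose that $c>a$. I claim that
\begin{equation}\label{eq:claim}
K(\cdot,s)\le u_k(s)\ \text{ on }[y(s),g(s)]\qquad\text{for all $s<t$ near $t$.}
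\end{equation}
The points in question lie in crossed cells, with one exception: if $(a,t)$ is on a curve $\alpha$, they may lie in the band $E$ just below $\alpha$. So \eqref{eq:claim} can fail only if $K>u_k$ on $E$ and $(y(s_0),s_0)\in E$ for $s_0<t$ arbitrarily close to $t$.

In that event $E$ is downhill, since otherwise upper semicontinuity would give $K(a,t)>u_k(t)=M$. Take such an $s_0$ close to $t$, so that $y(s_0)$ is close to $a$. As $\alpha$ increases, $(y(s_0),s)$ remains in $E$ for $s\in[s_0,t)$. At each such $s$, the allocation $y(s_0)$ is strictly better than every allocation in $(y(s_0),a]$, because these lie higher in $E$ or in crossed cells. Since $y(s_0)<\alpha(s_0)<a$, lowering $y$ to $y(s_0)$ on $[s_0,t)$ would be an improvement. This proves \eqref{eq:claim}.

By \eqref{eq:claim}, and because $c$ is a maximizer at $t$, raising $y$ to $g$ on a short interval $(t-\epsilon,t]$ is an improvement. This is again a contradiction.

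\medskip\noindent\emph{Case 2: $M\ne u_k(t)$ for all $k$.}
Now $u_k(t)<M$ whenever $\gamma_k(t)\in[a,b]$. By (M), one of $a$ and $b$ attains $M$, and an endpoint that does so lies in a band of $\Pp_1$.

Suppose $K(b,t)<M$, so that $K(a,t)=M$. For $s>t$ near $t$, the value $K(a,s)$ exceeds $K(y(s),s)$ by (U). By continuity it also exceeds $u_k(s)$ whenever $\gamma_k(s)\in[a,y(s)]$. By (M), lowering $y$ to $a$ on a short interval $[t,t+\epsilon)$ would be an improvement. Hence $K(b,t)=M$.

For $s<t$ near $t$, it follows that $K(b,s)>u_k(s)$ whenever $\gamma_k(s)\in[y(s),b]$. By (M), $b\succeq_s y(s)$ unless $K(y(s),s)>K(b,s)$. Raising $y$ to $b$ on $(t-\epsilon,t]$ is never an improvement, so
\begin{equation}\label{eq:seq}
K(y(s_j),s_j)>K(b,s_j)\qquad\text{along some sequence }s_j\uparrow t.
\end{equation}
Then (U) gives $K(a,t)=M$ as well.

Both endpoints thus lie in bands of $\Pp_1$. By Lemma \ref{lem:band}, $(a,t)$ is in a downhill band $B$, $(b,t)$ is in an uphill band $B'$, and $y(s_j)=a$ for large $j$. The function $K(b,\cdot)-K(a,\cdot)$ vanishes at $t$ and, by \eqref{eq:seq}, is negative at $s_j<t$. So $K_t(b,t)\ge K_t(a,t)$. We conclude that $f(b,t)=a$ and $(b,t)\in D(B,B')$.

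Let $C\subset D(B,B')$ be the cell of $\Pp_2$ containing $(b,t)$. Since $C\subset B'$, its lower edge is crossed and hence strictly increasing. So \eqref{eq:lambda} is defined for $C$. It satisfies $\lambda(t)\ge f(b,t)=a$, and $\lambda(t)\le b$ because $B$ lies below $B'$. The segment therefore meets a barrier, a contradiction.
\end{proof}

Call the open region between two consecutive barriers in a column of $\Pp_3$ a \emph{zone}. For every barrier $\lambda$ and rule $y$, the difference $y-\lambda$ is non-decreasing. So within a column, a rule visits the barriers and zones from bottom to top, each on an interval that may be empty. It is constant while it lies on a barrier. Inside a zone the order of visits is reversed.

\begin{lemma}\label{lem:zone}
Let $y$ be settled, and let $T$ be the interior of the interval on which its graph lies in a given zone. On $T$, the rule visits the cells of the zone from top to bottom, each on an interval that may be empty. It is constant while in a band. Any curve that it follows on a non-degenerate interval consists of local maximizers of $K(\cdot,t)$ over the whole column.
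\end{lemma}

\begin{proof}
At $t\in T$, both one-sided limits of $y$ lie strictly between the two barriers, because each difference $y-\lambda$ is monotone. So $y$ is continuous on $T$ by Lemma \ref{lem:jump}. By Lemma \ref{lem:band}, it is locally constant wherever it lies in a band of $\Pp_1$, and in particular in any band of $\Pp_3$.

Let $\gamma$ be a curve in the zone, so that $\gamma$ is strictly increasing. I claim that the sign of $y-\gamma$ is non-increasing on $T$. Otherwise, continuity gives $t\in T$ with $y(t)=\gamma(t)$ such that either $y<\gamma$ just before $t$ or $y>\gamma$ just after $t$. On a small such one-sided neighborhood, $y$ lies in a band adjacent to $\gamma$, so it equals the constant $\gamma(t)$. But this constant is above $\gamma$ before $t$ and below $\gamma$ after $t$. This proves the claim, and with it the order of visits and constancy in bands.

Suppose $y=\gamma$ on a non-degenerate interval. Then $y$ is not locally constant there, so $\gamma$ is part of a curve $\gamma_k$ of $\Pp_1$. The sign of $K-u_k$ is constant on each of the two adjacent bands of $\Pp_3$. Take nearby points $s<s'$ inside the interval. If the sign is positive on the upper band, that band is uphill by upper semicontinuity, and raising $y$ to $\gamma(s')$ on $(s,s']$ is an improvement. If it is positive on the lower band, that band is downhill, and lowering $y$ to $\gamma(s)$ on $[s,s')$ is an improvement. So $K\le u_k$ on both bands.
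\end{proof}

I can now write down the list. Go through $\Pp_3$ from left to right, creating one entry for each critical point. Within each column, go through the barriers and zones from bottom to top. Create one entry for each barrier. For each zone, create one entry for the left endpoint of the visit, one for each cell from top to bottom, and one for the right endpoint. If entry $n$ belongs to a curve inside a zone that consists of local maximizers, let $r_n$ be the corresponding ridge. Otherwise let $r_n\equiv l$.

By Lemma \ref{lem:zone}, every settled rule $y$ divides $[0,1]$ into consecutive intervals $T_1,\dots,T_N$, possibly empty or degenerate. On $T_n$ it follows the curve of entry $n$ if that entry was assigned a ridge, and it is constant otherwise.

Now let $x$ be an allocation rule of the original problem. For $t$ in the range of $\sigma$, let $\tilde x(t)$ maximize $K(\cdot,t)$ on the closed convex hull of $x(\sigma^{-1}(t))$. These hulls are ordered in $t$, so $\tilde x$ is non-decreasing and extends to a rule on $[0,1]$. By construction, $\tilde x(\sigma(\theta))\succeq_{\sigma(\theta)}x(\theta)$. Let $y$ be a settled rule dominating $\tilde x$, as in Lemma \ref{lem:settled}, and put $x^*=\fl{y\circ\sigma}$. Transitivity and Assumption \ref{ass:1} give
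\[
J(x^*(\theta),\theta)\ge J(x(\theta),\theta)\qquad\text{for every }\theta.
\]
The sets $\sigma^{-1}(T_n)$ are consecutive intervals. Let $\tau_n$ be the total length of the first $n-1$ of them. Let $v_n=x^*(\tau_n^+)\in\X$, with $v_n=h$ if $\tau_n=1$. On $(\tau_n,\tau_{n+1})$ we have $v_n\le x^*\le v_{n+1}$. There $x^*=r_n$ if entry $n$ was assigned a ridge, and $x^*=v_n$ otherwise. So $x^*=x^*_{\tau,v}$ away from the cutoffs. Since every $x^*_{\tau,v}$ is feasible, the claims about \eqref{eq:I} follow.

It remains to bound $N$. It is at most the number of critical points of $\Pp_3$ plus three times the number of its cells, and $\Pp_3$ was built from $K$ alone. For a tame family, three applications of the second part of the Fact give a uniform bound.

For the last claim, say that a set has complexity at most $m$ if it is a Boolean combination of at most $m$ polynomial inequalities of degree at most $m$. With a fixed number of variables, quantifier elimination increases complexity at most polynomially. Likewise, a cylindrical decomposition adapted to $m$ sets of complexity at most $m$ has $m^{O(1)}$ cells, each of complexity $m^{O(1)}$ \citep[Chapters 5, 11 and 14]{bpr}. To build $\Pp_1$, use the set where $K_x<0$ and the dense open set near whose points $K$ is $C^1$. In each round, add as critical points the finitely many points where a curve, or the value of $K$ along it, fails to be $C^1$, and the boundary points of the set where its derivative is positive. Every set used in the three rounds is defined by a first-order formula of bounded length from the graph of $K$ and a bounded number of cells already constructed. The number of such sets is polynomial in the number of those cells. Each round therefore increases the number and complexity of cells at most polynomially, and $N\le d^{\,c_0}$ follows. \qed

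\medskip
The local moves in Lemma \ref{lem:band} adapt those of \citet{tokarski}, who credits related observations to \citet{sandmann}. Equality of values at the two ends of a jump is a familiar necessary condition in optimal control. The additional step here is to combine it with the direction in which the two values cross, which produces the barriers \eqref{eq:lambda}.

\begin{remark}[The quasi-concave case]\label{rem:qc}
Let $J$ be quasi-concave in the allocation, let $x_R$ have $p$ monotone pieces, and use the template $K=-|x-\rho(t)|$. A settled rule $y$ cannot jump at any $t\in(0,1)$. If $y(t^-)<\rho(t)$, it could be raised slightly before $t$; otherwise $y(t^+)>\rho(t)$ and it could be lowered slightly after $t$. As in Lemma \ref{lem:band}, $y$ is locally constant wherever $y\neq\rho$. It is therefore constant on each falling leg of $\rho$. On each rising leg, the sign argument in Lemma \ref{lem:zone} shows that it is a truncation of $\rho$.

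So $\fl{y\circ\sigma}$ is constant on the decreasing pieces of $x_R$ and truncates $x_R$ on the increasing ones. Relaxing each upper truncation level to $v_{n+1}$ only moves the rule toward $x_R$. One may thus take $N=p$ in \eqref{eq:trunc}, fix the cutoffs at the endpoints of the pieces, and set $r_n=x_R$ on increasing pieces and $r_n=l$ on decreasing ones. This is Theorem 1 of \citet{tokarski}.
\end{remark}

Without quasi-concavity, Assumption \ref{ass:1} cannot be replaced by smoothness together with monotonicity of the relaxed solution and of all branches of local maximizers.

\begin{example}
Let $\X=[0,1]\cup\{2\}$. For $k\ge2$, let $\psi_k\ge0$ be a smooth function with integral one, supported in $(2^{-k-1},2^{-k})^2$. Place its support in $\{x>\theta\}$ for even $k$ and in $\{x<\theta\}$ for odd $k$, using rescaled copies of two fixed functions. Then
\[
g(x,\theta)=(x-\theta)e^{-1/x-1/\theta}+\sum_{k\ge2}(-1)^k2^{-k^2}\psi_k(x,\theta),
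\]
extended by zero on the axes, is $C^\infty$ on $[0,1]^2$ and has the sign of $x-\theta$ in the interior. Set $J(x,\theta)=\int_0^xg(z,\theta)\,dz$ for $x\le1$, and $J(2,\theta)=L(1-3\theta)$ with $L$ large.

Every interior type has exactly the local maximizers $0$, $1$ and $2$. Allocation $2$ is best up to a single threshold near $1/3$. For $\theta>1/4$, the difference $J(1,\theta)-J(0,\theta)$ changes sign once, from positive to negative. So the relaxed solution is non-increasing.

Yet no rule with finitely many values is optimal. Giving $2$ to the types in $(t,1]$ earns at most $-L(1-t)/2$, which is worse than giving them $1$. So consider a rule with finitely many values, all in $[0,1]$. Put $\delta=2^{-k}$. The integral of $g$ over either strip $\{x\le\delta\}$ or $\{\theta\le\delta\}$ is $\sum_{j\ge k}(-1)^j2^{-j^2}+O(e^{-2^k})$, which has sign $(-1)^k$ for large $k$.

If the rule equals $v>0$ just after type $0$, take $k$ large and odd and lower it to $0$ on $[0,\delta]$. As $g\ge0$ for $x\ge\theta$, the gain is at least minus the integral over $\{\theta\le\delta\}$. If the rule begins with a pool at $0$, take $k$ large and even and raise that pool to $\delta$. As $g\le0$ for $x\le\theta$, the gain is at least the integral over $\{x\le\delta\}$. In both cases the gain is positive.
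\end{example}

One can instead keep quasi-concavity and ask how irregular the relaxed solution may be. Finitely many pools can then no longer be expected. Say that a rule \emph{pools or follows} $x_R$ if, at almost every type, it is locally constant or equal to $x_R$.

\begin{theorem}\label{th:2}
Let $\X=[l,h]$ and let $x_R:[0,1]\to\X$ be Borel measurable.
\begin{enumerate}
\item[(a)] Suppose $x_R$ agrees almost everywhere with a Riemann integrable function. If $J$ is quasi-concave and upper semicontinuous in the allocation and has relaxed solution $x_R$, then some solution to the planner's problem pools or follows $x_R$.
\item[(b)] Otherwise there is a $J$, continuous and strictly quasi-concave in the allocation and with relaxed solution $x_R$, for which no solution pools or follows $x_R$.
\end{enumerate}
\end{theorem}

\paragraph{Proof of Theorem \ref{th:2}.}
(a) Let $r$ equal $x_R$ almost everywhere and be continuous almost everywhere. The solutions form a non-empty, sequentially compact set, so one of them, $x$, minimizes $\int|x-x_R|$. Take an interior type $\theta$ at which $x$ and $r$ are continuous and differ, and a short interval $[s,s']$ around it. Replace $x$ there by $x(s')$ if $x(\theta)<r(\theta)$, and by $x(s)$ otherwise. The new rule lies between $x$ and $x_R$ almost everywhere, so it is also a solution. It is strictly closer to $x_R$ unless $x$ is constant on $(s,s')$. Hence $x$ pools or follows $x_R$.

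(b) Let $\overline r(\theta)$ and $\underline r(\theta)$ be the limits of the essential supremum and infimum of $x_R$ over shrinking neighborhoods of $\theta$. They are upper and lower semicontinuous respectively, and $\underline r\le x_R\le\overline r$ almost everywhere. If they agreed almost everywhere, $\overline r$ would be a Riemann integrable version of $x_R$. So for some $a<b$ the set $S=\{\underline r<a,\ \overline r>b\}$ has positive measure.

Choose density points $p<q$ of $S$ in $(0,1)$, and put
\[
A=\{\theta\in(p,q):x_R(\theta)>b\},\qquad B=\{\theta\in(p,q):x_R(\theta)<a\}.
\]
Any open subinterval of $(p,q)$ that meets $S$ meets both $A$ and $B$ in positive measure. Define
\[
x^0(\theta)=c+\tfrac{b-a}{2}\,\bigl|S\cap(p,q)\cap[0,\theta]\bigr|,
\]
where $|\cdot|$ is Lebesgue measure. Choose $c\in(a,\frac{a+b}2)$ so that $x^0\ne x_R$ almost everywhere; all but countably many $c$ will do. The rule $x^0$ takes values in $(a,b)$, and it is not locally constant at any density point of $S$ in $(p,q)$. It suffices to make every solution equal $x^0$ on $(p,q)$. Let
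\begin{align*}
H(z,\theta)&=\int_{B\cap(\theta,1]}(z-x^0(s))_+\,ds+\int_{A\cap[0,\theta)}(x^0(s)-z)_+\,ds,\\
G(z,\theta)&=\tfrac12H(z,\theta)+\mathbf 1_{\theta\ge q}\,(z-x^0(q))_++\mathbf 1_{\theta\le p}\,(x^0(p)-z)_+ .
\end{align*}
The function $G(\cdot,\theta)$ is continuous and convex, and it vanishes at $x^0(\theta)$. It is positive elsewhere. Indeed, if $z>x^0(\theta)$ and $\theta<q$, the open interval $\{s\in(p,q):s>\theta,\ x^0(s)<z\}$ meets $S$, because either $x^0$ rises across it or it ends at $q$. So the first integral is positive. The case $z<x^0(\theta)$, $\theta>p$ is symmetric, and the indicator terms cover the remaining cases.

Let $\pi_\theta$ be the projection onto the interval between $x^0(\theta)$ and $x_R(\theta)$, and set
\[
J(z,\theta)=G(\pi_\theta z,\theta)-|z-\pi_\theta z|.
\]
This function is bounded and Borel. It is continuous in $z$, strictly increasing up to $x_R(\theta)$ and strictly decreasing afterwards.

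Let $y$ be a solution, and put $\Delta=\int_B(y-x^0)_++\int_A(x^0-y)_+$. Monotonicity of $y$ gives $H(y(\theta),\theta)\le\Delta$ for all $\theta$. Let $y'$ be the allocation rule equal to $\min\{y,x^0\}$ on $[0,p]$, to $x^0$ on $(p,q)$, and to $\max\{y,x^0\}$ on $[q,1]$. Wherever $y'\ne y$, we have $J(y'(\theta),\theta)=0$ and
\[
J(y(\theta),\theta)\le\tfrac12\Delta-|y(\theta)-\pi_\theta y(\theta)|.
\]
The distance on the right is at least $(y-x^0)_+$ on $B$ and at least $(x^0-y)_+$ on $A$. Integrating gives $F[y]-F[y']\le-\Delta/2$, so $\Delta=0$. Then $G(y(\theta),\theta)=0$ on $(p,q)$, which means that $y=x^0$ there. \qed

\section{Solution algorithm}

I now compute the best levels in \eqref{eq:I} for given cutoffs. This needs one more condition.

\begin{assumption}\label{ass:2}
$J(\cdot,\theta)$ is upper semicontinuous for every $\theta$.
\end{assumption}

Fix the list and the cutoffs. For $z\in\X$, define
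\[
G_n(z)=\int_{\tau_n}^{\tau_{n+1}}J(\max\{z,r_n(\theta)\},\theta)\,d\theta
+\int_{\tau_{n-1}}^{\tau_n}\bigl[J(\min\{z,r_{n-1}(\theta)\},\theta)-J(r_{n-1}(\theta),\theta)\bigr]\,d\theta,
\]
omitting the second integral when $n=1$. The first term accounts for using $z$ as the floor on piece $n$, and the second for using it as the cap on piece $n-1$.

\begin{algorithm}[H]\caption{}\label{alg:1}
\begin{algorithmic}
\State $V_0\gets0$
\For{$n=1,\dots,N$}
\State $V_n(k)\gets\max\{V_{n-1}(z)+G_n(z):z\in\X,\ z\le k\}$ for each $k\in\X$
\EndFor
\State $v_{N+1}\gets h$
\For{$n=N,\dots,1$}
\State $v_n\gets$ a maximizer of $V_{n-1}+G_n$ on $\X\cap[l,v_{n+1}]$
\EndFor
\State \Return $x^*_{\tau,v}$
\end{algorithmic}
\end{algorithm}

This is the usual dynamic programming recursion \citep{bellman}. Tokarski's algorithm stores a single partial optimum, which under concavity remains optimal after truncation by any cap. Algorithm \ref{alg:1} stores a value for each cap instead.

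\begin{theorem}\label{th:3}
Under Assumption \ref{ass:2}, Algorithm \ref{alg:1} maximizes $F[x^*_{\tau,v}]$ over the levels $v$ for the given list and cutoffs. If, in addition, $J$ is quasi-concave in the allocation and has a piecewise monotone relaxed solution, then the algorithm, run with the list and cutoffs of Remark \ref{rem:qc}, solves the planner's problem for any compact $\X$.
\end{theorem}

Outside the quasi-concave case, one must also search over the cutoffs in \eqref{eq:I}.

\paragraph{Proof of Theorem \ref{th:3}.}
For $z\le z'$ and $r$ in $\X$, checking the three possible positions of $r$ gives
\[
J(\min\{z',\max\{z,r\}\},\theta)=J(\max\{z,r\},\theta)+J(\min\{z',r\},\theta)-J(r,\theta).
\]
Integrating over each piece and using $v_{N+1}=h$ yields $F[x^*_{\tau,v}]=\sum_{n=1}^NG_n(v_n)$.

Each $G_n$ is upper semicontinuous by Fatou's lemma. Sums and running maxima on a compact set preserve upper semicontinuity, so every maximum in the algorithm is attained. By induction on $n$,
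\[
V_n(k)=\max\Bigl\{\sum_{j=1}^nG_j(v_j):\ v_1\le\dots\le v_n\le k,\ v_j\in\X\Bigr\}.
\]
The second loop therefore selects levels attaining $V_N(h)$, which is the maximum over all ordered levels. The second claim follows from Remark \ref{rem:qc}. \qed

\end{document}
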